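# NONNEGATIVE CERTIFICATES FOR WEIGHTED LINEAR ARRANGEMENT NEED EXPONENTIALLY MANY TERMS OR TERMS OF NEARLY n² BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming, and branch-and-bound with linear programming bounds, prove an arrangement optimal by writing its cost as a constant plus a nonnegative combination of nonnegative functions. We let these functions be arbitrary and let them be chosen after the instance is seen. We require only that each have a name of $O(n^{1+\alpha})$ bits in a dictionary fixed in advance. For fixed $0\le\alpha<1$ and $\delta>0$ and all large $n$, some $n$-vertex graph with polynomially bounded weights then needs $2^{(1-\alpha-\delta)n}$ terms. No complexity assumption is used. Both ends of the range are tight: $O(n)$ bits and $n2^{n-1}$ terms suffice, as do $O(n^2\log n)$ bits and one term. The bound also holds for dynamic programming that discards subsets by means of such certificates.

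**Keywords and Phrases**

Linear arrangement, lower bound, bounding function, dynamic programming, certificate of optimality.

## 1 INTRODUCTION

An instance of the *Graph Optimal Linear Arrangement* (GOLA) problem has a set $V$ of $n$ vertices and a nonnegative integer weight $w(u,v)$ for each pair. An *arrangement* $\sigma$ places the vertices at positions $1,\dots,n$. With $d(u,v)=|\sigma(u)-\sigma(v)|$, we seek the least value $c^*$ of

$$cost(\sigma)=\sum_{\{u,v\}}w(u,v)\,d(u,v).\tag{1}$$

GOLA is the two-pin case of the hypergraph problem, so our lower bounds apply to that problem too.

Bhasker and Sahni [BHAS87] give two exact algorithms. One is a branch-and-bound search with four bounding functions, $lb1$–$lb4$. The other is a dynamic program over the $2^n$ vertex subsets, and $2^n$ is still the bound quoted in [BENT25]. The reported refutation of the Exponential Time Hypothesis has removed the usual evidence that exponential time is needed. It has already led to subexponential algorithms for bandwidth and pathwidth [TAN27]. We ask whether better bounding functions, alone or inside the dynamic program, can do the same for GOLA.

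Unconditional lower bounds are known for linear programs whose constraints do not depend on the instance ([YANN91], [FIOR15], [KAIB15], [ROTH17], and [GOOS18]). See [DAVI17] for ordering polytopes and [BIND26] for semidefinite and approximate formulations. These results count all the inequalities that are *available*. A search pays only for those it *uses*, and it already has more than $n!$ partial arrangements to choose from. The lower bounds of [DADU20] and [GLAS23] do count the nodes of a search, but they fix the initial inequalities and the form of branching.

In this paper, we restrict only the number of bits needed to name a term of the proof. With $O(n^{1+\alpha})$ bits, $2^{(1-\alpha-o(1))n}$ terms are needed in the worst case (Theorems 4.1 and 4.2). Thus bounding functions with $O(n\log n)$-bit terms, such as $lb1$–$lb4$, cannot lower the base 2. Subexponential certificates require $n^{2-o(1)}$ bits per term, nearly the length of the whole input. We know of no earlier bound that holds for arbitrary terms up to this threshold.

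The closest technique is that of Göös, Jain, and Watson [GOOS18]. From them we take the function "number of violated parity constraints minus one" and the creation of violations along paths. The comparison of one, three, and more violations goes back to Rothvoss [ROTH17]. We also use table lookups as in [RAZM99] and the fixing of heavy coordinates from [GOOS16]. The hard instances of [GOOS18] have $O(n)$-bit descriptions, so each could be a single term here. Our additions are a network whose random tables defeat any one function with probability $1-2^{-\omega(n^{1+\alpha})}$, and an embedding in which the position of one vertex stores almost $\log n$ bits.

## 2 CERTIFICATES OF OPTIMALITY

**Definitions:** A *dictionary* $\mathcal D$ is a set of nonnegative real functions on the arrangements of $V$. It may depend on $n$ but not on the weights. It has *$b$ bits* if $|\mathcal D|\le2^b$. A *certificate* of *length* $T$ for an instance is an identity

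$$cost(\sigma)=c_0+\sum_{j=1}^T\lambda_j\,g_j(\sigma)\quad\text{for all }\sigma,\tag{2}$$

where $c_0\ge c^*-1$, $\lambda_j\ge0$, and $g_j\in\mathcal D$. □

The multipliers and the choice of the $g_j$ may depend on the instance in any way. The $g_j$ need not be linear or efficiently computable. The condition on $c_0$ covers algorithms that round their bounds up.

### 2.1 Branch-and-Bound

The leaves of a search partition the arrangements. If a leaf is killed by a linear programming bound, duality gives an identity of the form (2) on that leaf, with the slacks of the inequalities as the $g_j$. Multiply by the indicator of the leaf and add over the leaves. This gives a certificate with one term per leaf and one per inequality used at a leaf. A term is named by naming its leaf and its inequality.

**Example 2.1:** A leaf in [BHAS87] is an ordering of an initial set $P$. An edge inside $P$ has known length, and an edge from $P$ to $v\notin P$ needs the term $\sigma(v)-|P|-1$. The edges within $V-P$ are handled as follows.

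1. For $lb1$, use the terms $d(u,v)-1$.
2. For $lb3$, sum by parts over the sorted weights at $v$. The terms are $\sum_{u\in S}d(u,v)$ minus its least possible value.
3. For $lb4$, take that least value given $\sigma(v)$. Add the indicators of $\sigma(v)=j$, multiplied by the reduced costs of the assignment problem.
4. The bound $lb2$ uses a cut tree [ADOL73]. Any $j$ tree edges span at least $j$ gaps between consecutive positions. So each tree edge $ab$ can be matched to its own gap between $a$ and $b$. The weight across that gap is the maximum $a$–$b$ flow plus the residual capacities across it. The terms are the indicators that $u$ is on the side of $a$ and $v$ is on the side of $b$.

In each case, a leaf needs $O(n^3)$ terms of $O(n\log n)$ bits. □

### 2.2 Dynamic Programming

A *prefix* of $\sigma$ is the set of vertices in an initial segment. Let $cut(P)$ be the weight leaving $P$. Then $cost(\sigma)$ is the sum of $cut(P)$ over the prefixes of $\sigma$. Let $opt(P)$ be the least such sum over the prefixes of an ordering of $P$. By telescoping,

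$$cost(\sigma)=c^*+\sum_{P,\ v\notin P}\big(opt(P)+cut(P\cup\{v\})-opt(P\cup\{v\})\big)\,g_{P,v}(\sigma),$$

where $g_{P,v}$ indicates that $P$ and $P\cup\{v\}$ are both prefixes. Hence $O(n)$ bits and $n2^{n-1}$ terms always suffice.

At the other extreme, an $O(n^2\log n)$-bit dictionary can contain $cost-c^*$ for every instance with weights below a fixed polynomial. One term then suffices.

The two algorithms may also be combined. For $\sigma$ with prefix $P$, let *LeftCost* be the sum of the cuts of the prefixes strictly inside $P$. Let *RightCost* be the rest of the cost.

**Definitions:** A *pruned dynamic program* keeps $\emptyset$ and generates sets in order of size, by adding one vertex to a kept set in all possible ways. For each generated $P$, it finds the least *LeftCost* of an ordering of $P$ whose proper prefixes were all kept. It may discard $P$ if this value plus a bound $LB(P)$ is at least $c^*-1$. The bound must be supported by an identity

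$$RightCost=LB(P)+\sum_j\lambda_jg_j\qquad(\lambda_j\ge0,\ g_j\in\mathcal D)$$

on the arrangements with prefix $P$. The *work* is the number of generated sets plus the number of terms in these identities. □

## 3 A PARITY NETWORK

In this section, we construct nonnegative functions of $N\le n$ bits that are not short sums of dictionary terms. The value of $N$ is chosen in §4. Fix $0\le\alpha<1$ and $0<\varepsilon<(1-\alpha)/11$. Logarithms are to base 2, and $n$ is large. Put

$$k=\lceil2/\varepsilon\rceil,\quad m=\Big\lfloor\frac{\varepsilon n}{8k+1}\Big\rfloor,\quad q=\lfloor n^{1/(k+2)}\rfloor,\quad D=q\lceil\log^3n\rceil+1,\quad t=\Big\lceil\frac n{\log q}\Big\rceil.$$

Note that $D^{k+1}=o(n)$ and $t=O(n/\log n)$.

### 3.1 The Construction

Let $H$ be a 16-regular graph on $m$ nodes, called *hubs*, whose random walk matrix has all eigenvalues but one in $[-1/2,1/2]$. Such graphs exist, since a random 16-regular graph has nontrivial adjacency eigenvalues of absolute value at most $2\sqrt{15}+o(1)$ with high probability [FRIE08].

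Each hub $v$ owns $k$ *digits* $(v,1),\dots,(v,k)$. Replace each edge $vv'$ by a path of $k+1$ *links*, numbered $0,\dots,k$ starting from $v$. Link $j$ reads the $k$ digits

$$(v',1),\dots,(v',j),\ (v,j+1),\dots,(v,k).$$

The resulting network is connected, and its node set $W$ has size $(8k+1)m\le\varepsilon n$. The links at any one node together read at most $k+1$ digits.

Digit $i$ will take a value $y_i(x)$ on $x\in\{0,1\}^N$. We write $y_S(x)$ for the values of a set $S$ of digits, and $y_e(x)$ for the values read by link $e$.

**Lemma 3.1:** There are linear forms $y_i:\{0,1\}^N\to\{0,\dots,D-1\}$ and a set $X_0\subseteq\{0,1\}^N$ of size $2^{N-o(n)}$ such that no two points of $X_0$ agree on $t$ digits.

**Proof:** Let each $y_i$ be a sum of $\lceil\log^3n\rceil$ independent terms $cx_j$, with $c$ uniform in $\{1,\dots,q\}$ and $j$ uniform in $\{1,\dots,N\}$. Suppose $x$ and $x'$ differ in at least $n/\log n$ places. The form misses all these places with probability at most $1/q$. Hence $y_i(x)=y_i(x')$ with probability at most $2/q$.

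For fixed $x$, the expected number of such $x'$ that agree with $x$ on $t$ digits is at most $2^n\binom{km}t(2/q)^t=2^{o(n)}$. Only $2^{o(n)}$ points are closer to $x$. So, for some choice of forms, the graph of offending pairs has average degree $2^{o(n)}$. Turán's theorem gives an independent set of the required size. □

Give each link $e$ a table $h_e:\{0,\dots,D-1\}^k\to\mathbb F_2$. Identify each node with its unit vector in $\mathbb F_2^W$, and let $\partial e$ be the sum of the ends of $e$. Fix a node $v_0$ and define

$$s(x)=v_0+\sum_eh_e(y_e(x))\,\partial e,\qquad f(x)=|s(x)|-1,\tag{3}$$

where $|s|$ is the number of ones in $s$. We call these ones *violations*. Their number is odd, so $f\ge0$.

We choose all table entries independently and uniformly. For each $x$, the vector $s(x)$ is then uniform over the $2^{|W|-1}$ vectors of odd weight.

### 3.2 Bundles

Let $\ell=\lceil3\log m\rceil$ and $J=\lceil\log\log n\rceil$.

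**Definitions:** A *bundle* $\pi$ from hub $u$ to hub $v$ is a list of $J$ walks of length $\ell$ from $u$ to $v$ in $H$. Put $\partial\pi=u+v$. Let $E(\pi)$ be the set of links on its edges, and let $\langle\pi\rangle$ be the span of $\{\partial e:e\in E(\pi)\}$.

In a *random bundle*, $u$ and $v$ are independent and uniform, and the walks are independent and uniform given their ends. A set $I$ of hubs *blocks* $\pi$ if it meets every walk of $\pi$ or contains more than $\sqrt{\log n}$ hubs of $\pi$. □

The hubs of a bundle own at most $\kappa=kJ(\ell+1)$ digits.

**Lemma 3.2:** Any set $I$ of at most $t$ hubs blocks a random bundle with probability at most $0.01$.

**Proof:** Let $\phi=t/m=O(1/\log n)$, and let $A$ be the random walk matrix of $H$. Every entry of $A^\ell$ is within $m^{-3}$ of $1/m$. So each walk is at most twice as likely in a random bundle as under the stationary random walk. The expected number of visits to $I$ is therefore at most $2J(\ell+1)\phi=O(\log\log n)$. The number exceeds $\sqrt{\log n}$ with probability $o(1)$.

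Obtain $A'$ from $A$ by zeroing the rows and columns of $I$. The all-ones vector shows that the largest eigenvalue of $A'$ is at least $1-2\phi$. By interlacing, the others lie in $[-1/2,1/2]$.

Let $\psi$ be a top unit eigenvector of $A'$ with nonnegative sum, and let $\psi'$ be its part orthogonal to the all-ones vector. Since $\psi$ vanishes on $I$,

$$1-2\phi\le\psi^TA\psi\le1-\|\psi'\|^2/2.$$

Thus $\|\psi'\|^2\le4\phi$, and $\psi_u\ge1/(2\sqrt m)$ for all but $O(\phi m)$ hubs $u$. For two such hubs,

$$(A')^\ell(u,v)\ge(1-2\phi)^\ell/(4m)-m^{-3}=\Omega(1/m).$$

So a constant fraction of the walks from $u$ to $v$ avoid $I$. All $J$ walks meet $I$ with probability $o(1)$. □

### 3.3 Spread Distributions

Fix a nonempty $X\subseteq X_0$ that does not depend on $h$. Put $K=n^{(\alpha+\varepsilon)/k}$ and

$$M=(100K)^{t+\kappa}\le2^{(\alpha+2\varepsilon+o(1))n}.$$

**Definitions:** A probability distribution $\nu$ on $X$ is *$\pi$-spread* if there is a set $I$ of hubs, not blocking $\pi$, such that

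$$\nu(y_S=a)\le K^{-|S|}$$

for every $a$ and every set $S$ of digits owned by hubs of $\pi$ outside $I$. A subset of $X$ is *$\pi$-thin* if it supports no $\pi$-spread distribution. □

**Lemma 3.3:** Let a $\pi$-thin set $X_\pi$ be given for every bundle $\pi$. Then at most $M$ points $x$ have $\Pr_\pi[x\in X_\pi]>0.02$.

**Proof:** Let $Y$ be the set of these points, and suppose $|Y|>M$. Choose a largest set $S_0$ of at most $t+\kappa$ digits for which some class $Y'=\{x\in Y:y_{S_0}(x)=a_0\}$ has at least $(100K)^{-|S_0|}|Y|$ points. The empty set qualifies, so $S_0$ exists. Since $|Y'|>1$, Lemma 3.1 gives $|S_0|<t$.

Let $I$ be the set of owners of $S_0$, and let $\nu$ be uniform on $Y'$. By maximality, $\nu(y_S=a)\le(100K)^{-|S|}$ whenever $S$ is disjoint from $S_0$ and $|S|\le\kappa$.

If $I$ does not block $\pi$, then $\nu(X_\pi)<0.01$, as otherwise $\nu$ conditioned on $X_\pi$ would be $\pi$-spread. Lemma 3.2 now gives $\mathbb E_\pi\,\nu(X_\pi)\le0.02$. This contradicts $Y'\subseteq Y$. □

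### 3.4 Balanced Cells

Fix $g:X\to[0,\infty)$. Write $g(Y)=\sum_{x\in Y}g(x)$ and $F(s)=\{x\in X:s(x)=s\}$. For a list $R$ of bundles, let $E(R)$ be the set of their links, and let $y_R(x)$ be the values of the digits of their hubs. We shall use the following fact repeatedly:

$$\text{If }y_R(x)=y_R(x'),\text{ then the tables of }E(R)\text{ cancel in }s(x)+s(x').\tag{4}$$

For $p\in\mathbb F_2^W$, let $g[x;R,p]$ be the sum of $g(x')$ over all $x'$ with $y_R(x')=y_R(x)$ and $s(x')=s(x)+p$. Define

$$U(R,p)=\{x\in X:\ g[x;R,p]\ge0.01\,g[x;R,0]\}.$$

By (4), this set does not depend on the tables of $E(R)$. Summing over the values of $y_R$ gives two properties.

a) $g(F(s)\cap U(R,p))\le100\,g(F(s+p))$.

b) Let $\tau$ be a measure on $F(s)$ with $\tau(y_R=a)\le g(F(s+p)\cap\{y_R=a\})$ for all $a$. Then $\tau$ has mass at most $0.01\,g(F(s))$ outside $U(R,p)$.

**Definitions:** Let $Q$ be a list of three bundles, $R$ a list of bundles, and $\pi$ a bundle. The following depend on $(Q,R,\pi)$.

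Points $x$ and $x'$ lie in the same *cell* if $y_{Q\cup R}(x)=y_{Q\cup R}(x')$ and $s(x)+s(x')\in\langle\pi\rangle$. A point is *excluded* if it lies in $U(R\cup\{\pi\},\partial\pi')$ for some $\pi'\in Q$.

On each cell $C$, let $g^*$ be a nonnegative combination of $\pi$-spread distributions on the nonexcluded points of $C$, of largest mass subject to $g^*\le g$. This is a linear program, and ties are broken by a rule that depends only on that program. The cell is *balanced* if, for every $s$,

$$\big|g^*(C\cap F(s))-g^*(C\cap F(s+\partial\pi))\big|\le\eta\,g(C)/|\langle\pi\rangle|.\tag{5}$$

Here $\eta=n^{-\varepsilon/(5\Delta)}$ and $\Delta=32(k+1)$. □

By maximality, the nonexcluded points of a cell at which $g^*<g$ form a $\pi$-thin set.

The cells, the excluded points, and $g^*$ do not depend on the tables of $E(R)\cup E(\pi)$. Changing the tables of $E(R)$ translates $s(x)$ by the same vector throughout a cell. So whether a cell is balanced does not depend on the tables of $E(R)$.

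**Lemma 3.4:** Let $\rho=n^{\alpha+\varepsilon/2}$. Fix all tables outside $E(\pi)$. Then each cell is unbalanced with probability at most $2^{-\rho}$.

**Proof:** On a cell $C$, the vector $s(x)$ stays in a fixed coset $s_0+\langle\pi\rangle$. For a character $\chi$ of $\langle\pi\rangle$ and a measure $\nu$ on $C$, put

$$Z_\chi(\nu)=\sum_x\nu(x)\,\chi(s(x)+s_0),\qquad Z(\nu)=\sum_{\chi:\ \chi(\partial\pi)=-1}|Z_\chi(\nu)|.$$

By Fourier inversion, the left side of (5) is at most $2Z(g^*)/|\langle\pi\rangle|$.

We show that $\|Z(\nu)\|_\rho\le\eta/4$ for every fixed $\pi$-spread $\nu$ on $C$, where the norm is over the tables of $E(\pi)$. The triangle inequality then gives $\|Z(g^*)\|_\rho\le\eta\,g(C)/4$. Markov's inequality for the $\rho$th moment finishes the proof.

Let $I$ witness that $\nu$ is spread. Call a link of $E(\pi)$ *free* if both hubs of its edge are outside $I$. Only $O(\sqrt{\log n})$ links of $E(\pi)$ are not free.

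A character is determined by the set $E_\chi=\{e\in E(\pi):\chi(\partial e)=-1\}$. Some walk of $\pi$ uses only free links, and the $\partial e$ along it sum to $\partial\pi$. So, if $\chi(\partial\pi)=-1$, then $E_\chi$ contains some number $j\ge1$ of free links. A link shares digits with fewer than $\Delta$ links. We can therefore select $i\ge j/\Delta$ of these free links with pairwise disjoint digits.

Fix all tables but the selected ones. Then

$$Z_\chi(\nu)=\sum_ac_a\prod_{e\text{ selected}}(-1)^{h_e(a_e)},$$

where $a$ ranges over the values of the $ki$ selected digits and $|c_a|$ is at most the $\nu$-probability of $a$. Distinct $a$ give distinct monomials, so $\|Z_\chi\|_2^2=\sum c_a^2\le K^{-ki}$.

The hypercontractive inequality [ODON14, Theorem 9.21] states that a polynomial of degree $i$ in independent uniform signs has $\rho$-norm at most $(\rho-1)^{i/2}$ times its 2-norm, for $\rho\ge2$. Hence

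$$\|Z_\chi(\nu)\|_\rho\le(\rho/K^k)^{i/2}\le n^{-\varepsilon j/(4\Delta)}.$$

This remains true when the other tables of $E(\pi)$ are random. Since $|E(\pi)|=O(\log^2n)$, summing over the possible sets $E_\chi$ gives

$$\|Z(\nu)\|_\rho\le2^{O(\sqrt{\log n})}\Big(\big(1+n^{-\varepsilon/(4\Delta)}\big)^{|E(\pi)|}-1\Big)\le\eta/4.\qquad□$$

A failure probability of $2^{-\rho}$ is too large for a union bound over a dictionary. The list $R$ lets us multiply the exponent by nearly $n$.

Let $r=\lceil n/\log^4n\rceil$, and let $\mathcal D$ be a fixed set of $2^{O(n^{1+\alpha})}$ nonnegative functions on $X$. Call $h$ *good* if the following holds for all $g\in\mathcal D$, $x\in X$, $Q$, and $\pi_1,\dots,\pi_r$: the cell of $x$ for $(Q,(\pi_1,\dots,\pi_{j-1}),\pi_j)$ is unbalanced for at most $r/100$ values of $j$.

**Lemma 3.5:** $h$ is good with probability at least $1-2^{-n}$.

**Proof:** Fix $g$, $x$, $Q$, and the $\pi_j$. Let $\mathcal B_j$ be the event that the $j$th cell is unbalanced. The events $\mathcal B_{j'}$ with $j'>j$ are determined by the tables outside $E(\pi_j)$. Given those tables, $\mathcal B_j$ has probability at most $2^{-\rho}$.

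So any $i$ specified events occur together with probability at most $2^{-\rho i}$. More than $r/100$ of them occur with probability at most $2^{r-\rho r/100}$.

There are $2^{O(\log^3n)}$ bundles, so there are $2^{O(n^{1+\alpha})}$ choices of $g$, $x$, $Q$, and the $\pi_j$. Since $\rho r=n^{1+\alpha+\varepsilon/2-o(1)}$, a union bound completes the proof. □

### 3.5 One, Three, and Five Violations

With one, three, and five violations, $f$ takes the values 0, 2, and 4. We show that a dictionary term of substantial mass that nearly vanishes at one violation must grow faster than this.

Let $v_1,\dots,v_5$ be independent uniform hubs. Let $p$ be uniform in $\langle\pi\rangle$ for an independent random bundle $\pi$. Define

$$\mu_i(g)=\mathbb E\,g(F(v_1+\dots+v_i)),\qquad\mu_*(g)=\mathbb E\,g(F(v_1+v_2+v_3+p)).$$

Put $M'=MD^{\kappa(r+3)}\le2^{(\alpha+2\varepsilon+o(1))n}$.

**Lemma 3.6:** If $h$ is good, then every $g\in\mathcal D$ satisfies

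$$4.3\,\mu_5(g)-9.7\,\mu_3(g)+3000\,\mu_1(g)+10\eta\,\mu_*(g)\ \ge\ -10M'\max g.\tag{6}$$

**Proof:** Draw $v_1,\dots,v_5$ and put $s=v_1+\dots+v_5$. For each of the ten pairs $A\subset\{1,\dots,5\}$, independently draw a uniform bundle $\pi_A$ between the two hubs indexed by $A$. Put $s_A=s+\partial\pi_A$, which is the sum of the other three hubs. Let $Q_A$ list the three bundles $\pi_B$ with $B\cap A=\emptyset$. Finally, draw $j$ uniformly from $\{1,\dots,r\}$, and let $R$ be a list of $j-1$ independent random bundles.

For each $A$, form the cells and the function $g_A^*$ for $(Q_A,R,\pi_A)$. Define a measure $\tau_A\le g$ on $F(s)$ as follows. In each cell $C$, scale down the restriction of $g_A^*$ to $C\cap F(s)$ until its mass is

$$\min\{g_A^*(C\cap F(s)),\ g_A^*(C\cap F(s_A))\}.$$

We bound the total mass of these ten measures from above and from below.

*Upper bound.* Let $A$ and $B$ be disjoint. Since $\pi_B\in Q_A$, the value of $y_{R\cup\{\pi_B\}}$ is constant on each cell used for $\tau_A$. By b), $\tau_A$ has mass at most $0.01\,g(F(s))$ outside $U(R\cup\{\pi_B\},\partial\pi_A)$. Every point of this set is excluded for $B$. Hence $\tau_A$ has mass at most $0.01\,g(F(s))$ on the support of $\tau_B$.

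Delete this part of $\tau_A$ for each of the 30 choices of $(A,B)$. The pairs whose measures remain positive at any one point now intersect one another. A five-element set has at most four such pairs. So

$$\sum_A\tau_A(X)\le4.3\,g(F(s)).\tag{7}$$

*Lower bound.* Fix $A$, the three hubs outside $A$, and $Q_A$. This fixes $F(s_A)$. The bundle $\pi_A$ is still a random bundle independent of $R$. By (5), $\tau_A(X)$ is at least $g(F(s_A))$ minus the following four losses.

1. The mass of the excluded points of $F(s_A)$. By a), this is at most $100\sum_Bg(F(s_A+\partial\pi_B))$, summed over the three $B$ disjoint from $A$. Each $s_A+\partial\pi_B$ is one of the hubs $v_i$.

2. The mass of the points of $F(s_A)$ in unbalanced cells. The pair $(R,\pi_A)$ is distributed as $((\pi_1,\dots,\pi_{j-1}),\pi_j)$ for $r$ independent random bundles. Since $h$ is good, the expected loss is at most $0.01\,g(F(s_A))$.

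3. The mass of the nonexcluded points of $F(s_A)$ with $g_A^*<g$. Fix $R$ and a value of $y_{Q_A\cup R}$. For each $\pi_A$, the points of $F(s_A)$ with this value lie in one cell, so the lost ones form a $\pi_A$-thin set. By Lemma 3.3, all but $M$ of these points are lost with probability at most $0.02$. There are at most $D^{\kappa(r+3)}$ values. So the expected loss is at most $0.02\,g(F(s_A))+M'\max g$.

4. The errors in (5), for the cells that meet $F(s_A)$. These add to at most $\eta$ times the average of $g(F(s_A+p))$ over $p\in\langle\pi_A\rangle$.

Averaging over the remaining choices gives

$$\mathbb E\,\tau_A(X)\ge0.97\,\mu_3(g)-300\,\mu_1(g)-\eta\,\mu_*(g)-M'\max g.$$

Add this over the ten pairs and compare with the expectation of (7). □

**Theorem 3.1:** Let $X\subseteq X_0$ be nonempty, and let $\mathcal D$ be a set of $2^{O(n^{1+\alpha})}$ nonnegative functions on $X$. There are tables $h$ with the following property. If a nonnegative combination of $T$ members of $\mathcal D$ is within $10^{-4}$ of $f$ throughout $X$, then

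$$T\ge|X|\,2^{-(\alpha+3\varepsilon+o(1))n}.$$

**Proof:** Let $c=10^{-4}$ and

$$\Psi(h)=4.3\,\mu_5(f+c)-9.7\,\mu_3(f-c)+3000\,\mu_1(f+c)+10\eta\,\mu_*(f+c).$$

For each $s$ of odd weight, $f=|s|-1$ on $F(s)$, and $\mathbb E_h|F(s)|=2^{1-|W|}|X|$. Three random hubs are distinct with probability $1-o(1)$. The vectors that occur in $\mu_*$ have weight $O(\log^2n)$. Hence

$$\mathbb E_h\Psi\le2^{1-|W|}|X|\,\big(17.2-19.4+3014c+o(1)\big)\le-3\cdot2^{-|W|}|X|.$$

Always $\Psi\ge-10n|X|$. By Lemma 3.5, the tables that are not good contribute at least $-10n2^{-n}|X|$ to this expectation. So some good $h$ has $\Psi(h)\le-2^{-|W|}|X|$.

For this $h$, let $\tilde f=\sum_{j\le T}\lambda_jg_j$ be within $c$ of $f$. The left side of (6) is linear in $g$, and its value at $\tilde f$ is at most $\Psi(h)$. Also, $\lambda_jg_j\le\tilde f\le n$. Adding the inequalities (6) gives $10M'nT\ge2^{-|W|}|X|$. □

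## 4 LOWER BOUNDS FOR LINEAR ARRANGEMENT

### 4.1 Embedding the Network

Let $z=2|W|+D^{k+1}$ and $N=n-(3z+2)$. Then $N\ge(1-6\varepsilon-o(1))n$. Divide $V$ into a *core* $V_0$ of $3z+2$ vertices and *outer* vertices $u_1,\dots,u_N$. The side of the core on which $u_i$ lies will store $x_i$.

**Lemma 4.1:** There are a set $X\subseteq X_0$ with $|X|\ge2^{-|W|}|X_0|$ and arrangements $\sigma_x$, $x\in X$, none depending on $h$, such that:

a) $\sigma_x$ begins with the $u_i$ that have $x_i=0$, in decreasing order of $i$, followed by the core.

b) For every $h$, there are an instance with positive integer weights at most $n^{O(1)}$ and numbers $c_1\le c^*-1$ and $\gamma>0$ for which

$$\big|(cost(\sigma_x)-c_1)/\gamma-f(x)\big|\le10^{-4}\quad\text{for all }x\in X.$$

**Proof:** For $v\in W$, let $Y_v(x)$ be the base $D$ number formed from the digits read by the links at $v$. It is a linear form in $x$ with values below $D^{k+1}$. Given $h$, it determines whether $v$ is violated.

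Choose independent uniform offsets $o_v\in\{1,\dots,2|W|\}$. For each $x$, the numbers $o_v+Y_v(x)$ are distinct with probability at least $2^{-|W|}$. Fix offsets for which this holds on a set $X\subseteq X_0$ of the required size.

Let $L=3z+1$. The core consists of *markers* $a_{3j}$ and $a_{3j+1}$ for $0\le j\le z$, a *probe* $b_v$ for each $v\in W$, and $z-|W|$ further vertices.

Call a function *linear on* a set $\Sigma$ of arrangements if it agrees there with an expression $c+\sum c_{uv}d(u,v)$ whose real coefficients are polynomially bounded. Let $\Sigma_0$ contain all arrangements. For $i=1,\dots,4$, we give a function $\Phi_i$ that is linear on $\Sigma_{i-1}$ and takes nonnegative integer values there. Its zeros in $\Sigma_{i-1}$ form $\Sigma_i$.

*Step 1.* Let $V_i=V_0\cup\{u_1,\dots,u_i\}$. The distances among $j$ vertices sum to at least $(j^3-j)/6$, with equality iff the vertices are consecutive. Let $\Phi_1$ be the total excess for $V_0,\dots,V_N$. On $\Sigma_1$, every $V_i$ occupies an interval.

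*Step 2.* Let $\Phi_2=L-d(a_0,a_L)$. On $\Sigma_2$, translate and possibly reflect the positions to get coordinates $p$ with $p(a_0)=0$ and $p(a_L)=L$.

*Step 3.* For a core vertex $v$, we have $p(v)=d(a_0,v)$ and

$$\sum_{v'\in V_0}d(v,v')=p(v)^2-Lp(v)+L(L+1)/2.$$

So $p(v)$ and $p(v)^2$ are linear on $\Sigma_2$. Let $\Phi_3=\sum_j(p(a_j)-j)^2$, summed over the markers. On $\Sigma_3$, the other core vertices fill the coordinates $3j-1$, $1\le j\le z$.

*Step 4.* Let $x_i=1$ if $p(u_i)>L$ and $x_i=0$ otherwise. Put $\xi_i=2x_i-1$. Since $u_i$ lies outside the interval of $V_{i-1}$,

$$\xi_i\,p(v)=d(u_i,a_0)-d(u_i,v)\qquad(v\in V_{i-1}).$$

The mean of $p$ over $V_j$ is $(L+\xi_1+\dots+\xi_j)/2$. Averaging the last identity over $V_j$ shows that $\xi_i(L+\xi_1+\dots+\xi_j)$ is linear on $\Sigma_3$ for $0\le j<i$. Taking $j=0$, and then differences, shows that all $\xi_i$ and $\xi_i\xi_j$ are linear on $\Sigma_3$. Hence so is

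$$\Phi_4=\sum_{v\in W}\big(p(b_v)-3(o_v+Y_v(x))+1\big)^2.$$

For $x\in X$, the coordinates demanded of the probes are distinct. So $\Sigma_4$ contains an arrangement $\sigma_x$ with bits $x$ and with $a_0$ to the left of $a_L$. This proves a).

*Step 5.* On $\Sigma_3$, the difference $d(b_v,a_{3j})-d(b_v,a_{3j+1})$ is $1$ if $p(b_v)>3j$ and $-1$ otherwise. Subtracting these for consecutive $j$ shows that the indicator of each possible coordinate of $b_v$ is linear. On $\Sigma_4$, this coordinate determines whether $v$ is violated. So $\Phi_5=f(x)$ is linear on $\Sigma_4$.

Now extend each $\Phi_i$ to all arrangements by its linear expression. Choose a polynomially bounded $\Lambda$ with $|\Phi_i|\le\Lambda-1$ everywhere. Put

$$\Phi=\sum_{i=1}^5\Lambda^{5-i}\Phi_i.$$

On $\Sigma_{i-1}-\Sigma_i$, we have $\Phi\ge\Lambda^{5-i}-(\Lambda-1)(\Lambda^{4-i}+\dots+1)=1$. On $\Sigma_4$, we have $\Phi=f(x)\ge0$. Thus $\Phi\ge0$ everywhere, and $\Phi(\sigma_x)=f(x)$.

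Multiply the coefficients of the distances in $\Phi$ by $\gamma=20000n^3$ and round them to integers. Add a common integer to make them all positive, and use the results as the weights. As in [GARE76], this last step only shifts the cost, because the sum of all distances is the constant $(n^3-n)/6$. So there is a constant $c_2$ with

$$|cost(\sigma)-\gamma\Phi(\sigma)-c_2|\le n^3/12\quad\text{for all }\sigma.$$

Then $c^*\ge c_2-n^3/12$, and b) holds with $c_1=c_2-n^3$. □

### 4.2 Certificates and Pruned Dynamic Programs

**Theorem 4.1:** Fix $0\le\alpha<1$ and $\delta>0$. For each $n$, let a dictionary of $O(n^{1+\alpha})$ bits be given. For all large $n$, some $n$-vertex GOLA instance with polynomially bounded weights has no certificate of length less than $2^{(1-\alpha-\delta)n}$.

**Proof:** We may assume $\delta<1-\alpha$. Take $\varepsilon=\delta/11$, and take $X$ and the $\sigma_x$ from Lemma 4.1. Apply Theorem 3.1 to the constant 1 and the functions $x\mapsto g(\sigma_x)$, for $g$ in the dictionary. Use the instance that Lemma 4.1 gives for the resulting $h$.

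Since $c_0\ge c^*-1\ge c_1$, a certificate of length $T$ writes $(cost(\sigma_x)-c_1)/\gamma$ as a nonnegative combination of $T+1$ of these functions. Therefore

$$T+1\ge2^{N-|W|-(\alpha+3\varepsilon+o(1))n}\ge2^{(1-\alpha-10\varepsilon-o(1))n}.\qquad□$$

**Theorem 4.2:** Under the same assumptions, for all large $n$, there is an $n$-vertex GOLA instance with polynomially bounded weights on which every pruned dynamic program has work at least $2^{(1-\alpha-\delta)n}$.

**Proof:** For $P\subseteq V$, let $X(P)$ be the set of $x\in X$ for which $P$ is a prefix of $\sigma_x$. Proceed as above, but apply Theorem 3.1 to:

1. the indicators of single points of $X$;
2. the indicators of the sets $X(P)$;
3. the products of the latter with the functions $x\mapsto g(\sigma_x)$.

There are still only $2^{O(n^{1+\alpha})}$ functions.

Consider a run on the resulting instance. Let $P_x=\{u_i:x_i=0\}$. If all prefixes of $\sigma_x$ up to $P_x$ are kept, represent $cost(\sigma_x)-c_1\ge0$ by one term supported on $x$. Charge this term to $P_x$, which determines $x$.

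Otherwise, $\sigma_x$ has a first discarded prefix $P\subseteq P_x$. By Lemma 4.1 a), all $\sigma_{x'}$ with $x'\in X(P)$ order $P$ in the same way. So they have the same *LeftCost* and the same first discarded prefix. On $X(P)$,

$$cost-c_1=\big(LeftCost+LB(P)-c_1\big)+\big(RightCost-LB(P)\big).$$

The first summand is a nonnegative constant, because $P$ was discarded. Charge it to $P$. The second is given by the identity that supports $LB(P)$.

These sets $X(P)$ and the single points partition $X$. We have thus represented $cost(\sigma_x)-c_1$ with no more terms than the work of the run. Theorem 3.1 gives the bound as before. □

## 5 CONCLUSIONS

Within the model of §2, the base 2 of the dynamic program in [BHAS87] cannot be lowered by bounding functions whose terms have $n^{1+o(1)}$ bits. The work remains exponential until the terms have $n^{2-o(1)}$ bits. The theorems do not bound the time of arbitrary algorithms, and the hard instances are not explicit.

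Since the weights are polynomially bounded, the results also hold for unit weight two-pin nets when nets may be repeated. We have not proved them for simple unweighted graphs. We also do not know whether the exponent $1-\alpha$ is best possible for $0<\alpha<1$.

## 6 REFERENCES

ADOL73 Adolphson D. and T.C.Hu, *Optimal Linear Ordering*, SIAM J. Appl. Math., 25, 1973.

BENT25 Bentert M., F.V.Fomin, T.Inamdar and S.Saurabh, *Exponential-Time Approximation (Schemes) for Vertex-Ordering Problems*, Proc. ITCS, 2025.

BHAS87 Bhasker J. and S.Sahni, *Optimal Linear Arrangement of Circuit Components*, J. VLSI and Computer Systems, 2, 1987.

BIND26 *Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence*, arXiv:2612.35578, 2026.

DADU20 Dadush D. and S.Tiwari, *On the Complexity of Branching Proofs*, Proc. CCC, 2020.

DAVI17 Davis-Stober C.P., J.-P.Doignon, S.Fiorini, F.Glineur and M.Regenwetter, *Extended Formulations for Order Polytopes through Network Flows*, arXiv:1710.02679, 2017.

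FIOR15 Fiorini S., S.Massar, S.Pokutta, H.R.Tiwary and R.de Wolf, *Exponential Lower Bounds for Polytopes in Combinatorial Optimization*, J. ACM, 62, 2015.

FRIE08 Friedman J., *A Proof of Alon's Second Eigenvalue Conjecture and Related Problems*, Memoirs AMS, 195, 2008.

GARE76 Garey M.R., D.S.Johnson and L.Stockmeyer, *Some Simplified NP-Complete Graph Problems*, Theoretical Computer Science, 1, 1976.

GLAS23 Gläser M. and M.E.Pfetsch, *Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation*, arXiv:2308.04320, 2023.

GOOS16 Göös M., S.Lovett, R.Meka, T.Watson and D.Zuckerman, *Rectangles Are Nonnegative Juntas*, SIAM J. Computing, 45, 2016.

GOOS18 Göös M., R.Jain and T.Watson, *Extension Complexity of Independent Set Polytopes*, SIAM J. Computing, 47, 2018.

KAIB15 Kaibel V. and S.Weltge, *A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially*, Discrete Comput. Geom., 53, 2015.

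ODON14 O'Donnell R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.

RAZM99 Raz R. and P.McKenzie, *Separation of the Monotone NC Hierarchy*, Combinatorica, 19, 1999.

ROTH17 Rothvoss T., *The Matching Polytope Has Exponential Extension Complexity*, J. ACM, 64, 2017.

TAN27 Tan J., *Subexponential Algorithms for Vertex-Ordering Problems*, arXiv:2612.48266, 2027.

YANN91 Yannakakis M., *Expressing Combinatorial Optimization Problems by Linear Programs*, J. Computer and System Sciences, 43, 1991.
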